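# Approximating the Vapnik-Červonenkis dimension to within $2-N^{-1/2+\varepsilon}$ is $\Sigma_3^p$-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

*Schäfer proved that deciding the Vapnik-Červonenkis dimension of a concept class given by a circuit is $\Sigma_3^p$-complete. Mossel and Umans extended this to all constant approximation factors below 2, and placed the factor 2 in* **AM**. *We determine the second-order term of this threshold. For every $\varepsilon>0$, approximation to within $2-N^{-1/2+\varepsilon}$ on inputs of length $N$ is $\Sigma_3^p$-hard under deterministic many-one reductions, even for 3-CNF formulas. This fails for $\varepsilon=0$ unless the polynomial hierarchy collapses. Our reduction turns a formula with $m$ universal variables into a class whose dimension is either $k$ or at most $k/2+(1+\eta)\sqrt{(\ln 2/2)\,km}$, for any fixed $\eta>0$. The constant $\ln 2/2$ is optimal unless unsatisfiability has subexponential Arthur-Merlin proofs.*

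## 1 Introduction

The Vapnik-Červonenkis dimension, or VC dimension, of a family of sets is the size of the largest set on which the family realizes every pattern of membership. It was introduced in the study of uniform convergence [15], and it governs the number of examples needed to learn a concept class [3]. Linial, Mansour and Rivest [6] asked how hard it is to compute.

Most classes in learning theory have exponentially many members but a short description, namely a circuit $C(i,x)$ that tells whether the point $x$ belongs to the $i$th concept. Schäfer [12] proved that for this representation the problem is $\Sigma_3^p$-complete, and asked about approximation. Mossel and Umans [9] showed that every constant factor below 2 is $\Sigma_3^p$-hard, that the factor 2 is achievable in **AM**, and that the factor $N^{1-\varepsilon}$ is **AM**-hard, where $N$ is the length of the circuit. They also looked at factors tending to 2, and there their results leave a window. Their protocol works for the factor $2-O(N^{-1/2})$. Their reduction gives hardness for $2-N^{-\delta}$ only with $\delta<1/4$, even if optimal explicit versions of its combinatorial ingredients are assumed.

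We close this window. Our main result, Theorem 2.11, says that approximation to within $2-N^{-1/2+\varepsilon}$ is $\Sigma_3^p$-hard for every $\varepsilon>0$. The reduction is deterministic, uses no unproved assumption, and outputs a 3-CNF formula.

Behind this result is a more precise correspondence. Put
$$\kappa:=\sqrt{(\ln 2)/2}=0.588\ldots,$$
and consider the task of telling dimension at least $k$ from dimension at most $k/2+\kappa\sqrt{km}$, where $\log N\ll m\ll k$. We give reductions in both directions between this task and the evaluation of $\exists\forall\exists$-formulas with $(1\pm\eta)m$ universal variables, for any fixed $\eta>0$ (Lemma 2.3 and Theorem 2.10). The reduction to formulas is randomized, and is a quantitative form of the Mossel-Umans protocol. The reduction from formulas is our main contribution. Improving its constant would give subexponential Arthur-Merlin proofs of unsatisfiability (Corollary 2.12).

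The frame of the reduction is Schäfer's. From Mossel and Umans we take the idea of deriving a list of universal assignments from each membership pattern and demanding a witness for all of them. The difficulty is to let someone who controls barely more than half of the pattern force any assignment onto the list. Mossel and Umans use list-decodable codes for this. The later codes of Guruswami and Rudra [5] would require a margin of about $k^{2/3}$ over $k/2$. We need a margin of about $k^{1/2}$, and also a decoder of size almost linear in $k$.

We exploit the fact that the encoder knows which positions it controls. This is the model of *localized errors* of Bassalygo, Gelfand and Pinsker [2]. Efficient codes of optimal rate are known in that model when the fraction of errors is a constant below $1/2$ [1], but our fraction is about $1/2-k^{-1/2}$. We first hash the $k$ positions into $O(m)$ buckets, for all hash functions at once, and then work only with the bucket sums. The second step uses Forney's concatenation [4] with a Hadamard inner code, and spreads the errors by limited independence, in the spirit of Smith [14].

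If the class is given by its incidence matrix, the problem is quite different. It can then be solved in quasi-polynomial time [6], and Papadimitriou and Yannakakis [10] proved it complete for **LOGNP**. Manurangsi and Rubinstein [8] and Manurangsi [7] obtained conditional inapproximability results for that version.

## 2 Approximating the VC dimension

We write $\Sigma=\{0,1\}$ and $[n]=\{1,\ldots,n\}$, and $s[j]$ for the $j$th bit of $s$. The logarithm $\log$ is to base 2. The encoding of a circuit $C$ lists all gates, including the inputs, and has length $|C|$. A circuit with $n$ gates of fan-in two has length $O(n\log n)$. An instance of the $\Sigma_3^p$-complete problem QSAT$_3$ is a formula $\Psi=(\exists a)(\forall b)(\exists c)\Phi(a,b,c)$ with $\Phi$ in CNF. The bits of $b$ are its *universal variables*.

**Definition 2.1** *A family of sets* shatters *a set $F$ if every subset of $F$ is the intersection of $F$ with a member of the family. Its VC dimension is the largest size of a shattered set. For a circuit $C(i,x)$, we let $VC(C)$ be the VC dimension of the family of concepts $C_i=\{x: C(i,x)=1\}$.*

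There are at most $2^{|C|}$ concepts, so $VC(C)\le |C|$. As usual, approximation to within a factor $\rho=\rho(N)\geq 1$ is formalized as a promise problem.

$\rho$-GAP VC DIMENSION
**Instance:** A circuit $C$ and a positive integer $k$, such that either $VC(C)\ge k$ or $VC(C)<k/\rho(|C|)$.
**Question:** Is $VC(C)\ge k$?

Any estimate between $VC(C)/\rho$ and $VC(C)$ answers this question. For $\rho=1$ it is Schäfer's problem, so it can be solved in $\Sigma_3^p$ for every $\rho$ [12]. We begin with a finer upper bound. As in [9], it rests on the following fact.

**Fact 2.2** ([11, 13]) *A family of subsets of $[k]$ of VC dimension at most $d$ has at most $\sum_{j\le d}\binom kj$ members.*

**Lemma 2.3** *There is a probabilistic polynomial-time algorithm which, given a circuit $C$ of length $N$ and integers $k,d$ with $k/2\le d<k$, outputs an instance $\Psi$ of* QSAT$_3$ *with the following properties.*

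- *If $VC(C)\ge k$, then $\Psi$ is true.*
- *If $VC(C)\le d$, then $\Psi$ is false with probability at least $1-2^{-k}$.*
- *With $g=d-k/2$, the number of universal variables of $\Psi$ is at most*
$$\frac{g^2}{\kappa^2k}\Bigl(1+\frac{4g^2}{k^2}\Bigr)+O(\log N).$$

**Proof** If $k>N$, output a fixed false formula. Otherwise let $p=2^{-k}\binom{k}{d+1}$, let $t$ be the least integer with $2^tp\ge2$, and let $R$ be the least power of two with $R\ge kN+k$. Choose affine maps $A_1,\ldots,A_R:\mathbb F_2^t\to\mathbb F_2^k$ uniformly and independently. Output
$$(\exists x_1,\ldots,x_k)(\forall \nu\in[R],\,w\in\Sigma^t)(\exists i)\ \bigwedge_{j\in [k]}\bigl[C(i,x_j)=A_\nu(w)[j]\bigr].$$
The matrix is put into CNF by adding variables to the last quantifier. If $VC(C)\ge k$, a shattered set makes the formula true.

Suppose $VC(C)\le d$, and fix $x_1,\ldots,x_k$, not necessarily distinct. The patterns $(C(i,x_j))_{j\in[k]}$ form a family of VC dimension at most $d$. By Fact 2.2, at least a fraction $p$ of $\Sigma^k$ is missing from this family. The values of $A_\nu$ are uniform and pairwise independent. Hence the number of $w$ for which $A_\nu(w)$ is missing has mean at least 2 and variance at most its mean. By Chebyshev's inequality it is zero with probability at most $1/2$. There are at most $2^{kN}$ choices of $x_1,\ldots,x_k$, so the formula is true with probability at most $2^{kN-R}\le2^{-k}$.

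The formula has $\log(1/p)+O(\log N)$ universal variables. The binary entropy function $H$ satisfies $\binom kj\ge 2^{kH(j/k)}/(k+1)$, and for $0\le u\le1$,
$$1-H\Bigl(\frac{1+u}2\Bigr)=\frac1{\ln2}\sum_{n\ge1}\frac{u^{2n}}{2n(2n-1)}\le\frac{u^2(1+u^2)}{2\ln 2}.$$
Let $\varphi(x)=\kappa^{-2}(x^2/k+4x^4/k^3)$. Taking $u=2(g+1)/k$ gives $\log(1/p)\le\varphi(g+1)+\log(k+1)$. Finally $\varphi(g+1)\le\varphi(g)+9$, because $\varphi'\le 9$ on $[0,k/2]$. □

**Corollary 2.4** *Let $t=t(N)$ be a polynomial-time computable integer function with $\log N\le t\le N/4$ for large $N$, and let $\rho=2-\sqrt{t/N}$ for such $N$. Then $\rho$-*GAP VC DIMENSION *has an Arthur-Merlin protocol running in time $2^{O(t)}$. For $t=O(\log N)$ it is in* **AM**.

**Proof** We reject if $k>N$, and the case $k=1$ is in **NP**. Otherwise Arthur runs Lemma 2.3 with $d=\max(\lceil k/2\rceil,\lceil k/\rho\rceil-1)$. Then $g\le 1+k\sqrt{t/N}\le 1+\sqrt{kt}$ and $g\le k/2$, so the formula has $O(t)$ universal variables. Merlin sends $a$, together with a witness $c$ for each $b$. □

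For the matching lower bound we need two standard tools.

**Fact 2.5** *Fix $r$. Given $n$ and a prime power $P$, one can list in time polynomial in $n$ and $P$ a family of maps $[n]\to\mathbb F_P$ such that the values of a random member are uniform and $r$-wise independent.*

Indeed, evaluate the polynomials of degree less than $r$ over an extension of $\mathbb F_P$ with between $n$ and $Pn$ elements, and keep one coordinate of each value.

**Fact 2.6** ([4]) *For every $\theta>0$ there is a $\delta\in(0,1)$ such that for all large $m$ there is a code $\mathrm{Enc}:\Sigma^m\to\Sigma^{m'}$, with $m'\le(1+\theta)m$, for which a deterministic polynomial-time algorithm recovers $b$ from any word within Hamming distance $2\delta m$ of $\mathrm{Enc}(b)$.*

Such a code is obtained by concatenating a Reed-Solomon code with a greedily constructed binary code of logarithmic length, both of rate close to 1.

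Our first step compresses $k$ signs to a few integers. For $h:[k]\to[B]$ and $z\in\{\pm1\}^k$, let $z^h\in\mathbb Z^B$ be the vector of *bucket sums* $z^h_\beta=\sum_{j:h(j)=\beta}z_j$.

**Lemma 2.7** *Let $k\ge2$, and let $B\ge2$ be a power of two. There is a family $\mathcal H$ of at most $kB$ maps $[k]\to[B]$ with the following properties.*

- *For each $z\in\{\pm1\}^k$ with $\sum_jz_j=D$, some $h\in\mathcal H$ satisfies $\sum_\beta(z^h_\beta)^2\le k+D^2/B$.*
- *A circuit with $O(kB^3\log^2k)$ gates, constructible in time polynomial in $k$ and $B$, computes from $z$ the vectors $z^h$ for all $h\in\mathcal H$.*

**Proof** Identify $[B]$ with the field $\mathbb F$ of $B$ elements. Let $n$ be least with $B^n\ge k$, and regard $[k]$ as a subset of $\mathbb F^n$. The family consists of the $B^n<kB$ maps $h_\sigma(j)=\sigma\cdot j$ for $\sigma\in\mathbb F^n$. Two distinct points collide with probability exactly $1/B$. So the average of $\sum_\beta(z^h_\beta)^2$ over the family is $k+(D^2-k)/B$, which proves the first claim.

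For the second claim we proceed one coordinate at a time, as in the fast Walsh-Hadamard transform. Put $z_j=0$ for $j\in\mathbb F^n\setminus[k]$. For $0\le t\le n$, $\sigma\in\mathbb F^t$, $j'\in\mathbb F^{n-t}$ and $\beta\in\mathbb F$, let
$$T_t(\sigma,j',\beta)=\sum_{j\in\mathbb F^t:\ \sigma\cdot j=\beta}z_{(j,j')}.$$
The entries of $T_0$ are inputs or zero, and $T_n$ holds the required sums. Moreover
$$T_{t+1}((\sigma,\omega),j',\beta)=\sum_{\zeta\in\mathbb F}T_t(\sigma,(\zeta,j'),\beta-\omega\zeta).$$
There are $O(\log k)$ tables with fewer than $kB^2$ entries each. Each entry takes at most $B$ additions of $O(\log k)$-bit integers. □

The second step transmits a message through the bucket sums. Think of $Z_\beta$ below as the number of positions in bucket $\beta$ that the sender controls, minus the number that an adversary controls. It may well be negative, and the decoder does not know it.

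**Lemma 2.8** *For every $\gamma>0$ there are an $m_0$ and a deterministic polynomial-time algorithm with the following property. The algorithm takes $m\ge m_0$ in unary, positive integers $D,V$ in binary, and a vector $Y\in\mathbb Z^B$. It outputs a list $\Lambda(Y)$ of strings in $\Sigma^m$, whose length depends only on $m$ and $B$. Suppose that $Z\in\mathbb Z^B$ and*
$$\sum_\beta Z_\beta=D,\qquad\sum_\beta Z_\beta^2\le V,\qquad D^2\ge(1+\gamma)(2\ln2)\,Vm .$$
*Then for every $b\in\Sigma^m$ there is a $\xi\in\{\pm1\}^B$ such that $b\in\Lambda(Y)$ whenever $\xi_\beta Y_\beta\ge Z_\beta$ for all $\beta$.*

**Proof** *Parameters.* Fix a rational $\theta\in(0,1/4)$ with $(1+\gamma)(1-2\theta)^2\ge(1+\theta)^4$, and take $\delta$ and $\mathrm{Enc}$ from Fact 2.6. Fix an integer $q$ so large that
$$\theta^4q\ge3/\delta\qquad\text{and}\qquad r:=\lceil q\ln2+\ln(6/\delta)\rceil\le(1+\theta)\,q\ln2 .$$
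These constants depend only on $\gamma$. By the prime number theorem, for large $m$ there is a prime $M$ with $(1+\theta)m\le Mq\le(1+\theta)^2m$. Take the least one. We pad codewords with zeros to length $Mq$ and read them as $M$ symbols from $\mathbb F_2^q$. The hypothesis on $D$ gives
$$\frac{D^2}{VM}\ \ge\ \frac{(1+\gamma)\,2q\ln2}{(1+\theta)^2}\ \ge\ \frac{2r(1+\theta)}{(1-2\theta)^2}\ \ge\ q. \tag{1}$$
Let $\lambda=V/(\theta D)$, and let $f(x)=\max(-\lambda,\min(\lambda,x))$. This function is odd and nondecreasing.

*The algorithm.* From Fact 2.5 take a pairwise independent family of maps $\pi:[B]\to[M]$ and a $2r$-wise independent family of maps $v:[B]\to\mathbb F_2^q$. For each pair $(\pi,v)$ do the following. For every $\mu\in[M]$ find a symbol $y\in\mathbb F_2^q$ that maximizes
$$\mathrm{score}_\mu(y)=\sum_{\beta:\,\pi(\beta)=\mu}f(Y_\beta)\,(-1)^{y\cdot v(\beta)} .$$
Concatenate these $M$ symbols, drop the padding, and run the decoder of Fact 2.6. Append its output to the list, or append $0^m$ if it fails. Since $q$ and $r$ are constants, this takes polynomial time.

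*A good pair $(\pi,v)$ exists.* Put $W_\beta=f(Z_\beta)$. Since $x-f(x)\le x^2/\lambda$ for all real $x$, we have
$$\sum_\beta W_\beta\ge(1-\theta)D,\qquad\sum_\beta W_\beta^2\le V,\qquad\sum_\beta W_\beta^4\le\lambda^2V .$$
Let $\tau=(1-2\theta)D/M$. Call $\mu\in[M]$ *good* if the following three conditions hold, where the sums range over $\beta\in\pi^{-1}(\mu)$:

(a) $\sum W_\beta\ge\tau$;

(b) $\sum W_\beta^2\le(1+\theta)V/M$;

(c) $\sum W_\beta(-1)^{y\cdot v(\beta)}<\tau$ for every nonzero $y\in\mathbb F_2^q$.

Fix $\mu$, and choose $\pi$ and $v$ independently at random. The sum in (a) has mean at least $(1-\theta)D/M$ and variance at most $V/M$. By Chebyshev's inequality and (1), condition (a) fails with probability at most
$$\frac{VM}{\theta^2D^2}\le\frac1{\theta^2q}\le\frac\delta3 .$$
The sum in (b) has mean at most $V/M$ and variance at most $\lambda^2V/M$. So (b) fails with probability at most
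$$\frac{\lambda^2M}{\theta^2V}=\frac{VM}{\theta^4D^2}\le\frac1{\theta^4q}\le\frac\delta3 .$$

Now fix a $\pi$ for which (b) holds, and let $Q$ be the sum in (b). By (1) we have $\tau^2\ge2r(1+\theta)V/M\ge2rQ$. For $y\ne0$ the signs $(-1)^{y\cdot v(\beta)}$ are uniform and $2r$-wise independent. Expand the $2r$th moment of the sum in (c), and compare it term by term with the moment obtained when the signs are replaced by independent standard Gaussians. This bounds it by
$$\frac{(2r)!}{2^r\,r!}\,Q^r\le2\Bigl(\frac{2rQ}{e}\Bigr)^r\le2e^{-r}\tau^{2r},$$
where the first inequality follows from Stirling's formula. By Markov's inequality and a union bound over $y$, condition (c) fails with probability at most $2^{q+1}e^{-r}\le\delta/3$.

Thus each $\mu$ is good with probability at least $1-\delta$. Fix a pair $(\pi,v)$ for which at most $\delta M$ indices are not good.

*Sending $b$.* Let $y_1,\ldots,y_M$ be the symbols of $\mathrm{Enc}(b)$, and set $\xi_\beta=(-1)^{y_{\pi(\beta)}\cdot v(\beta)}$. Suppose that $\xi_\beta Y_\beta\ge Z_\beta$ for all $\beta$. Then $\xi_\beta f(Y_\beta)=f(\xi_\beta Y_\beta)\ge W_\beta$. For good $\mu$ and $y\ne0$ we obtain
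$$\begin{aligned}\mathrm{score}_\mu(y_\mu)-\mathrm{score}_\mu(y_\mu+y)&=\sum_{\beta:\,\pi(\beta)=\mu}\xi_\beta f(Y_\beta)\bigl(1-(-1)^{y\cdot v(\beta)}\bigr)\\&\ge\sum_{\beta:\,\pi(\beta)=\mu}W_\beta\bigl(1-(-1)^{y\cdot v(\beta)}\bigr)\ >\ 0 .\end{aligned}$$
The first inequality holds because the factors in parentheses are nonnegative, and the second follows from (a) and (c). So when the algorithm tries $(\pi,v)$, it finds $y_\mu$ for every good $\mu$. At most $\delta Mq\le2\delta m$ bits are wrong, and the decoder returns $b$. □

Together, the two steps let anyone who controls slightly more than half of a string force any message onto a list.

**Lemma 2.9** *For every $\eta>0$ there is an $m_0$ for which the following holds. Given $m\ge m_0$ and $k\ge2$, one can construct in time polynomial in $k$ and $m$ a circuit with $k(m+\log k)^{O(1)}$ gates and outputs that maps $s\in\Sigma^k$ to a list $L(s)$ of strings in $\Sigma^m$. For every $S\subseteq[k]$ with*
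$$|S|\ge k/2+(1+\eta)\kappa\sqrt{km}$$
*and every $b\in\Sigma^m$, there is a $p:S\to\Sigma$ such that $b\in L(s)$ for all $s$ that agree with $p$ on $S$.*

**Proof** Fix rationals $\gamma>0$ and $\alpha$ with
$$(1+\gamma)^2\,2\ln2\le\alpha\le(1+\eta)^2\,2\ln 2,$$
and take $m_0$ and $\Lambda$ from Lemma 2.8. Let $D$ be the least positive integer with $D\equiv k\pmod2$ and $D^2\ge\alpha km$. Let $V=\lfloor(1+\gamma)k\rfloor$, and let $B\ge2$ be the least power of two with $D^2/B\le\gamma k$. Then $B=O(m)$ and $D^2\ge(1+\gamma)(2\ln2)Vm$.

Identify $\Sigma$ with $\{\pm1\}$ for the input $s$. Define $L(s)$ as the concatenation of the lists $\Lambda(s^h)$ over the family $\mathcal H$ of Lemma 2.7. The vectors $s^h$ take $O(km^3\log^2k)$ gates in total. There are at most $kB$ calls to $\Lambda$, and each takes $(m+\log k)^{O(1)}$ gates. This gives the size bound.

Let $S$ and $b$ be given. We have $2|S|-k\ge\sqrt{\alpha km}$, and $2|S|-k$ has the parity of $k$, so $2|S|-k\ge D$. It suffices to find $p$ on a subset of $S$, so we may assume $2|S|-k=D$. Let $z_j=1$ for $j\in S$ and $z_j=-1$ otherwise. By Lemma 2.7 there is an $h\in\mathcal H$ for which $Z=z^h$ satisfies $\sum Z_\beta^2\le(1+\gamma)k$. This sum is an integer, so it is at most $V$. Also $\sum Z_\beta=D$.

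Take $\xi$ from Lemma 2.8, and put $p(j)=\xi_{h(j)}$ for $j\in S$. If $s$ agrees with $p$ on $S$, then $\xi_{h(j)}s_j\ge z_j$ for every $j\in[k]$. Summing over a bucket gives $\xi_\beta s^h_\beta\ge Z_\beta$ for all $\beta$. Hence $b$ occurs in $\Lambda(s^h)$, and so in $L(s)$. □

We can now give the reduction.

**Theorem 2.10** *For every $\eta>0$ there are constants $m_0,c_0$ and a deterministic algorithm with the following property. Given an instance $\Psi$ of* QSAT$_3$ *with $m\ge m_0$ universal variables and an integer $k\ge2$, it constructs in time polynomial in $|\Psi|$ and $k$ a 3-CNF formula $C(i,x)$ with $k\le|C|\le k(|\Psi|+\log k)^{c_0}$, such that*

- *if $\Psi$ is true, then $VC(C)=k$;*
- *if $\Psi$ is false, then $VC(C)\le k/2+(1+\eta)\kappa\sqrt{km}$.*

**Proof** Let $\Psi=(\exists a)(\forall b)(\exists c)\Phi(a,b,c)$. Let $L(s)=(b_1(s),\ldots,b_t(s))$ be the list from Lemma 2.9, applied with $\eta/2$ in place of $\eta$. Enlarge $m_0$ so that $(\eta/2)\kappa\sqrt{m_0}\ge1$.

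We use two auxiliary circuits. The circuit $G(u,s,w_1,\ldots,w_t)$ accepts if $\Phi(u,b_\nu(s),w_\nu)$ holds for every $\nu\in[t]$. The circuit $G'(o)$, with $O(k)$ gates, accepts if $o\in\Sigma^k$ contains exactly one 1. Let $\widehat G$ and $\widehat G'$ be their usual Tseitin translations into 3-CNF, with one new variable for each gate. An accepted input extends to exactly one satisfying assignment, and a rejected input to none.

The index $i$ consists of the variables of $\widehat G$. The point $x$ consists of the variables of $\widehat G'$ and a string $y$ of the same length as $u$. Define
$$C(i,x):=\widehat G\ \wedge\ \widehat G'\ \wedge\ (u=y)\ \wedge\ \bigwedge_{j\in[k]}\bigl(\neg o[j]\vee s[j]\bigr).$$
With two clauses for each bit of $u=y$, this is a 3-CNF formula of the stated length.

Points that falsify $\widehat G'$ lie in no concept. The other points correspond one-to-one to the pairs $(y,j)$ with $j\in[k]$. Call $(u,s)$ *admissible* if $(\exists c)\Phi(u,b,c)$ holds for every $b\in L(s)$. Every admissible pair yields the concept
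$$\{(u,j):s[j]=1\},$$
and every nonempty concept arises in this way. A shattered set is contained in a concept, so it has the form $\{a\}\times S$ with $S\subseteq[k]$. In particular $VC(C)\le k$.

Suppose $\Psi$ is true, and let $a$ satisfy $(\forall b)(\exists c)\Phi(a,b,c)$. Then $(a,s)$ is admissible for all $s$, so $\{a\}\times[k]$ is shattered.

Suppose $\Psi$ is false, and assume that $\{a\}\times S$ is shattered, where $|S|>k/2+(1+\eta)\kappa\sqrt{km}$. Choose $b$ such that $\Phi(a,b,c)$ fails for all $c$. Choose any $j_0\in S$. The set $S'=S\setminus\{j_0\}$ has at least $k/2+(1+\eta/2)\kappa\sqrt{km}$ elements, so Lemma 2.9 provides a pattern $p:S'\to\Sigma$ for $b$. By shattering, some concept contains $(a,j_0)$ and has the pattern $p$ on $\{a\}\times S'$. Since it contains $(a,j_0)$, it comes from an admissible pair $(a,s)$, and $s$ agrees with $p$ on $S'$. Then $b\in L(s)$, which contradicts admissibility. □

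Because the length of $C$ is almost linear in $k$, the gap carries over from $k$ to $N$.

**Theorem 2.11** *For every $\varepsilon\in(0,1/2]$, the problem $(2-N^{-1/2+\varepsilon})$-*GAP VC DIMENSION *is $\Sigma_3^p$-complete under deterministic polynomial-time many-one reductions, even if $C$ is a 3-CNF formula.*

**Proof** Only hardness remains to be shown. Use Theorem 2.10 with $\eta=1/2$, so that $(1+\eta)\kappa<1$. Let $\Psi$ have length $n$ and $m\le n$ universal variables. By padding, we may assume that $m\ge m_0$ and that $n$ exceeds any given constant. Put $k=n^{\lceil(c_0+1)/\varepsilon\rceil}$ and output $(C,k)$. If $\Psi$ is true, then $VC(C)=k$.

For large $n$ we have $k\le N\le kn^{2c_0}$, and hence
$$N^{-1/2+\varepsilon}\ge\frac{k^{\varepsilon}}{n^{c_0}\sqrt k}\ge\frac n{\sqrt k}\ge4\sqrt{m/k}.$$
So if $\Psi$ is false, then
$$(2-N^{-1/2+\varepsilon})\,VC(C)\le\bigl(2-4\sqrt{m/k}\bigr)\bigl(k/2+\sqrt{km}\bigr)=k-4m<k. \qquad\square$$

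The case $\varepsilon=1/2$ contains Schäfer's theorem. We next show that neither the exponent in Theorem 2.11 nor the constant in Theorem 2.10 is likely to admit any improvement.

**Corollary 2.12**

1. *If Theorem 2.11 holds for $\varepsilon=0$, then $\Sigma_3^p=\mathbf{AM}$, and the polynomial hierarchy collapses. If it holds for a factor $2-N^{-1/2+o(1)}$, then for every $\delta>0$ each language in $\Sigma_3^p$ has an Arthur-Merlin protocol running in time $2^{O(n^\delta)}$.*
2. *Suppose Theorem 2.10 holds with a constant $\kappa'<\kappa$ in place of $(1+\eta)\kappa$, where $C$ may be any circuit of polynomial size. Then for every $\delta>0$,* QSAT$_3$ *has an Arthur-Merlin protocol running in time $2^{\delta m}|\Psi|^{O(1)}$. In particular, so does the unsatisfiability of formulas in $m$ variables.*

**Proof** The first part follows from Corollary 2.4, with $t=\lceil\log N\rceil$ and with $t=\lceil N^{\delta'}\rceil$ for small rational $\delta'>0$, together with $\mathbf{AM}\subseteq\Pi_2^p$.

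For the second part we may take $\kappa'$ positive and rational. Fix $\alpha$ with $(\kappa'/\kappa)^2<\alpha<1$. Apply the assumed reduction with $k=m^2$, and then Lemma 2.3 with $d=\lceil k/2+\kappa'm^{3/2}\rceil$. Here
$$\frac{g^2}{\kappa^2k}\Bigl(1+\frac{4g^2}{k^2}\Bigr)=\bigl((\kappa'/\kappa)^2+o(1)\bigr)m .$$
So for large $m$ we obtain, in polynomial time, an instance with at most $\alpha m+O(\log|\Psi|)$ universal variables. True instances stay true, and false instances stay false except with probability $2^{-m^2}$.

Choose a constant $j\geq 1$ with $\alpha^j\le\delta$. Arthur performs this transformation $j$ times. Before each round he pads the number of universal variables up to a large constant if necessary, so that the bound applies and the round errs with probability at most $1/(3j)$. The final instance has polynomial length and at most $\delta m+O(\log|\Psi|)$ universal variables. Merlin sends $a$ and a witness for every $b$. □

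Williams [16] gave protocols for unsatisfiability with $\delta=1/2$. We know of none for arbitrarily small $\delta$, and their existence would refute the Arthur-Merlin analogue of the exponential time hypothesis.

**Remark** Complementing every concept preserves the VC dimension. Theorems 2.10 and 2.11 therefore hold for 3-DNF formulas as well.

## 3 Further Research

The threshold for 3-CNF formulas is the same as for arbitrary circuits. What happens with shorter clauses? A conjunction of literals defines at most one nonempty concept, so the only remaining case is 2-CNF. Although satisfiability is easy for such formulas, the exact problem keeps its full complexity.

**Theorem 3.1** *Deciding whether $VC(C)\ge k$ is $\Sigma_3^p$-complete for 2-CNF formulas $C$.*

**Proof** Let $\Psi=(\exists a)(\forall b)(\exists c)\Phi(a,b,c)$ have $m\ge1$ universal variables and $t$ clauses, and put $k=m+t+1$. An index consists of assignments $u,v,w$ to $a,b,c$, a bit $f$, and a selector bit $p_{\nu,\ell}$ for each literal $\ell$ of the $\nu$th clause of $\Phi(u,v,w)$. A point is a pair $(y,o)$, where $y$ has the length of $u$ and $o\in\Sigma^k$. Let $C$ be the conjunction of

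- $u=y$, and $\neg o[j]\vee\neg o[j']$ for all $j\ne j'$;
- $o[j]\to v[j]$ for $j\in[m]$, and $o[k]\to f$;
- $p_{\nu,\ell}\to\ell$ and $o[m+\nu]\to\neg p_{\nu,\ell}$ for every selector.

Write $(y,j)$ for the point whose second component is the $j$th unit vector. We claim that $\Psi$ is true if and only if $VC(C)\ge k$.

($\Rightarrow$) Let $a$ witness $\Psi$, and let $s\in\Sigma^k$. Set $u=a$ and $f=s[k]$, let $v$ be the first $m$ bits of $s$, and choose $w$ with $\Phi(u,v,w)$ true. For each $\nu$ with $s[m+\nu]=0$, switch on the selector of one true literal of the $\nu$th clause. Leave all other selectors off. This concept has the pattern $s$ on $\{a\}\times[k]$, so that set is shattered.

($\Leftarrow$) Let $F$ be a shattered set of size $k$. It lies in a concept, so its points share their first component $a$, and each has at most one 1 in its second component. The variables $o[j]$ occur only negatively in $C$. Hence $(a,0^k)$ belongs to every concept that meets $F$, and since $|F|\ge2$, it cannot be in $F$. Thus $F=\{a\}\times[k]$.

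Given $b$, take a concept with the pattern $b\,0^t1$ on $F$. It contains $(a,k)$, so $u=a$ and all selected literals are true. The first $m$ bits of the pattern then give $v=b$. The next $t$ bits show that every clause has a selected literal. So $\Phi(a,b,w)$ holds. □

This reduction yields only a gap of one, and we leave the approximation threshold for 2-CNF formulas open.

A second question concerns the lower-order factors for general circuits. In terms of $k$ our bounds agree up to the leading constant, but passing to $N$ loses the factor $(|\Psi|+\log k)^{c_0}$ of Theorem 2.10. Does every factor $2-\omega(\sqrt{\log N/N})$ already lie outside **AM**, assuming that unsatisfiability has no subexponential Arthur-Merlin proofs, or can the protocol be improved by a polylogarithmic amount? A first step would be to decide whether Lemma 2.9 can be achieved with $O(k)$ gates when $k$ is much larger than $m$.
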